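# HOW RARE MUST POLICY REVISIONS BE? SHARP THRESHOLDS IN MEAN FIELD GAMES WITH CONGESTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In finite-state mean field games with a convex congestion potential, best-response state–policy dynamics are known to approach the stationary equilibria as the revision parameter $\alpha$ tends to zero. We determine how small $\alpha$ must be. We fix transitions under which every policy is irreducible, keep sojourn times in a fixed positive range, and let $\beta\ge1$ bound the curvature of the potential. Under both exogenous and event-driven revision, the long-run distance from equilibrium is $O(\min\{1,\alpha\beta^2\})$. For small $\alpha$ and large $\beta$, a six-state model attains this order through the choice among tied best responses. If the policy equilibrium is unique and its positive masses are bounded below, the bound improves to $O(\min\{1,\alpha\sqrt\beta\})$, which is tight for small $\alpha$ whenever actions affect transitions. In this class, all trajectories converge to one point when $\alpha\sqrt\beta$ is below a constant. Above a larger constant, given enough actions with linearly independent transition rows, the population can approximately follow any prescribed smooth vector field that points into a ball. Attracting cycles and chaos of nonvanishing amplitude therefore occur at arbitrarily small revision rates, while the policy distribution converges to its unique equilibrium.

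## 1 INTRODUCTION

Learning in a mean field game (MFG) (Huang et al., 2006; Lasry & Lions, 2007) involves two motions: agents move between states, and they change policies. Pedroso et al. (2025) study the stability of evolutionary dynamics that track both. Building on Courcoubetis & Dimakis (2025), Anonymous (2026), cited below as [LD], treats games in which a convex potential determines how congestion slows actions. There, the policy distribution approaches equilibrium at every revision rate, and the physical population does so in the limit of rare revisions. The second result is proved by compactness. It gives no error bound and does not say which rates are rare enough.

Some obstructions are known. Remark 37 of [LD] constructs a periodic event-driven trajectory in a game where all policies tie; its distance from equilibrium vanishes with the revision probability. Li et al. (2026) also use ties to produce a cycle, for myopic best responses in a discounted ride-hailing game. Bai et al. (2026) obtain a sharp error bound in the update rate for a different scheme, self-fictitious play for diffusions. These results leave open how congestion limits the revision rate, and whether a unique equilibrium restores convergence.

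There is a natural guess. If the potential has curvature at most $\beta$, a population with frozen policies relaxes at a rate of order $1/\beta$ in the worst case. One would then expect revisions to be rare when their rate $\alpha$ is much smaller than $1/\beta$. We show that this condition is insufficient in general and unnecessary when the policy equilibrium is unique. The correct scales are $\beta^{-2}$ and $\beta^{-1/2}$.

Our upper bounds start from the entropy function of [LD], a relative of the one used for proportional fairness by Massoulié (2007). Our examples use three older ideas. Differences of a state function do not change long-run payoffs, as in reward shaping (Ng et al., 1999). Switching between stable systems can produce growth (Liberzon, 2003). Finally, a class of equations can be shown to have arbitrary dynamics by realizing vector fields on invariant manifolds (Smale, 1976; Poláčik, 1995). Andrade et al. (2021) prove such a result for replicator dynamics in general matrix games. In our examples the policy game has a concave potential and the strategies converge, so the complex motion is confined to the physical population.

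**Contributions.** We assume irreducible policies and bounded sojourn times, and treat both revision mechanisms of [LD].

(i) We bound the long-run error by $O(\min\{1,\alpha\beta^2\})$ and match this bound on a six-state model, using ties among best responses.

(ii) For a unique policy equilibrium whose positive masses are bounded below, we prove convergence to a point whenever $\alpha\sqrt\beta$ is small. For small $\alpha$, the worst-case error in this class has order $\min\{1,\alpha\sqrt\beta\}$ whenever actions affect transitions.

(iii) We show that this convergence threshold is sharp. If some state has $d+1$ linearly independent transition rows, potentials of curvature $O(\alpha^{-2})$ approximately realize any smooth inward-pointing vector field on the $d$-dimensional ball. The amplitude does not shrink with $\alpha$, and the resulting attractors persist under every tie-breaking rule.

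## 2 CONTINUOUS-TIME MFG AND STATE–POLICY DYNAMICS

We use the model of [LD] with total mass one. The state and action sets $\mathcal S,\mathcal A$ are finite, and $\mathcal I=\mathcal S\times\mathcal A$. Completing action $a$ in state $s$ pays $r_{sa}>0$ and leads to $s'$ with probability $P^a_{ss'}$. Let $\Pi$ be the set of deterministic policies.

**Assumption 1** (Irreducibility). *For each $\pi\in\Pi$, the matrix $P^\pi=(P^{\pi(s)}_{ss'})$ is irreducible.*

This is stronger than the weak communication assumed in [LD], and it holds in the Manhattan model studied there. Let $q^\pi$ be the invariant distribution of $P^\pi$, and put $\rho^\pi_{sa}=q^\pi_s\mathbf 1_{\{a=\pi(s)\}}$.

Congestion is described by a convex potential $G$ with $\nabla G>0$ on $\mathbb R_+^{\mathcal I}$. A state–action population $\mu$ determines completion rates $x\ge0$ and sojourn times $\tau$ through
$$\mu=x\odot\tau,\qquad \tau=\nabla G(x),\tag{1}$$
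where $\odot$ is the componentwise product. Fix $K\ge\max\{2,|\mathcal A|\}$. For $\beta\ge1$, let $\mathcal G_\beta$ be the class of games $(r,G)$ such that $G\in C^2(\mathbb R^{\mathcal I})$, $0\preceq\nabla^2G\preceq\beta I$, and $1/K\le\tau_i\le K$ at every population.

For a policy distribution $\nu$, let $\bar\chi\ge0$ be the unique solution of
$$\nu_\pi=\bar\chi_\pi\,\rho^\pi\cdot\bar\tau,\qquad \bar x^\nu=\sum_\pi\bar\chi_\pi\rho^\pi,\qquad \bar\tau=\nabla G(\bar x^\nu).$$
The associated stationary population is $\bar\eta^\nu_{s\pi}=\bar\chi_\pi q^\pi_s\bar\tau_{s,\pi(s)}$, and policy $\pi$ has payoff $H_\pi(\nu)=(\rho^\pi\cdot r)/(\rho^\pi\cdot\bar\tau)$. Let $\Gamma(\nu)$ be the set of distributions on payoff-maximizing policies. The equilibrium sets are
$$\mathcal E^*_\Pi=\{\nu:\nu\in\Gamma(\nu)\},\qquad \mathcal E^*=\{\bar\eta^\nu:\nu\in\mathcal E^*_\Pi\}.$$
By [LD, Theorem 9], the points of $\mathcal E^*$ aggregate to exactly the stationary MFG equilibrium populations.

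Let $\eta_{s\pi}$ be the current mass in state $s$ using policy $\pi$. It has policy marginal $\nu$, state marginal $m$, and state–action population $\mu$. Its completion and arrival rates are
$$X_{s\pi}=\eta_{s\pi}/\tau_{s,\pi(s)},\qquad A_{s\pi}=\sum_{s'}X_{s'\pi}P^\pi_{s's},\qquad A_s=\sum_\pi A_{s\pi}.$$
Write $\mathsf QX=A-X$. For a measurable selection $\gamma(t)\in\Gamma(\nu(t))$, the dynamics are
$$\dot\eta_{s\pi}=(\mathsf QX)_{s\pi}+\alpha\begin{cases}\gamma_\pi m_s-\eta_{s\pi},&\text{exogenous revision},\\ \gamma_\pi A_s-A_{s\pi},&\text{event-driven revision}.\end{cases}\tag{2}$$
Thus $\alpha$ is the Poisson rate $\kappa$ of [LD] in the first case and the probability $\varepsilon\le1$ in the second. For a class $\mathcal C$ of games, define
$$\operatorname{Err}(\alpha,\mathcal C)=\sup_{(r,G)\in\mathcal C}\ \sup_{\eta(\cdot)\text{ solving (2)}}\ \limsup_{t\to\infty}\operatorname{dist}(\eta(t),\mathcal E^*).$$
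Theorems 11 and 13 of [LD] state that this quantity tends to zero with $\alpha$ for each single game.

Every result below holds for each mechanism. Unless stated otherwise, the positive constants $c,C$, and those implicit in $\lesssim$ and $O(\cdot)$, depend only on the transition matrices and $K$.

## 3 WORST-CASE ERROR UNDER RARE REVISION

We first allow any equilibrium set. The *ring model* has states $\mathbb Z/6\mathbb Z$ and three actions, each of which leads from $s$ to $s+1$.

**Theorem 2** (Sharp error bound). *Under Assumption 1, the following statements hold.*

*(i) For every admissible $\alpha$ and every $\beta\ge1$, $\operatorname{Err}(\alpha,\mathcal G_\beta)\le C\min\{1,\alpha\beta^2\}$.*

*(ii) In the ring model, $\operatorname{Err}(\alpha,\mathcal G_\beta)\ge c\min\{1,\alpha\beta^2\}$ for all $\alpha\le c$ and $\beta\ge C$.*

Part (i) gives an error linear in $\alpha$ for each fixed game in the class. This is consistent with the small-parameter columns of [LD, Table 1]. Part (ii) shows that the error can be of order one even when revision is about $\beta$ times slower than the slowest physical relaxation.

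In the example, the policy distribution is an equilibrium at all times. Moving a mass of order $R/\beta$ between tied policies changes how a disturbance of size $R$ decays. Alternating between two modes of decay doubles the disturbance. The masses needed for successive doublings form a geometric series, so a total mass of order $1/\beta$ displaces a constant fraction of the population.

## 4 CONVERGENCE UNDER A UNIQUE POLICY EQUILIBRIUM

Let $\mathcal U_\beta\subset\mathcal G_\beta$ consist of the games for which $\mathcal E^*_\Pi=\{\nu^*\}$ and every positive entry of $\nu^*$ is at least $1/K$. Theorem 38 of [LD] proves event-driven convergence at a fixed revision probability when $\nu^*$ is strict and pure. The next theorem allows mixed equilibria.

**Theorem 3** (Convergence at a fixed revision parameter). *Under Assumption 1, the following statements hold.*

*(i) If $\alpha\sqrt\beta\le c$, then each game in $\mathcal U_\beta$ has a population $\eta^\circ$ to which every solution of (2) converges. This population and its completion rates $x^\circ$ satisfy*
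$$|\eta^\circ-\bar\eta^{\nu^*}|\le C\alpha\sqrt\beta,\qquad |x^\circ-\bar x^{\nu^*}|\le C\alpha.$$

*(ii) If some state has two actions with different transition rows, then for all $\alpha\le c$ and $\beta\ge1$,*
$$c\min\{1,\alpha\sqrt\beta\}\le\operatorname{Err}(\alpha,\mathcal U_\beta)\le C\min\{1,\alpha\sqrt\beta\}.$$

Here revision may be about $\sqrt\beta$ times faster than the slowest physical relaxation. Uniqueness forces every slow mode to be driven by an imbalance of flow between states. Revision does not move agents between states, so it has no direct effect on these modes. The proof expresses this cancellation through a correction to the entropy function.

## 5 STATE–POLICY DYNAMICS BEYOND THE THRESHOLD

We now ask what can happen when $\alpha\sqrt\beta$ is a large constant. Let $\mathbb B$ be the closed unit ball in $\mathbb R^d$.

**Theorem 4** (Arbitrary dynamics at arbitrarily small revision rates). *Under Assumption 1, suppose some state has $d+1$ actions with linearly independent transition rows. Let $f$ be a smooth vector field on $\mathbb B$ that points strictly inward on the boundary, and let $\epsilon>0$. There are constants $C_*,c_*,c'_*,\alpha_*>0$, which may depend on $f$ and $\epsilon$, with the following property. For every $0<\alpha\le\alpha_*$, there are a game in $\mathcal U_{C_*/\alpha^2}$, a vector field $\tilde f$ with $\|\tilde f-f\|_{C^1}\le\epsilon$, and a $C^1$ embedding $\Theta$ of $\mathbb B$ into the populations with policy marginal $\nu^*$, such that:*

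*(i) the solution of (2) from $\Theta(p(0))$ is unique and equals $\Theta(p(t))$, where $\dot p=c'_*\alpha^2\tilde f(p)$;*

*(ii) the state marginals satisfy $|m(\Theta(p))-m(\Theta(p'))|\ge c_*|p-p'|$ for all $p,p'\in\mathbb B$;*

*(iii) if $\Omega\subset\operatorname{int}\mathbb B$ is a compact asymptotically stable invariant set of $\tilde f$, then $\Theta(\Omega)$ is asymptotically stable for (2) in the full state–policy simplex, under every best-response selection.*

Hyperbolic attractors survive $C^1$-small perturbations (Katok & Hasselblatt, 1995). Taking $d=1$ therefore gives two attracting stationary populations. Hence the threshold in Theorem 3(i) is sharp up to a constant whenever actions affect transitions. Taking $d=2$ gives an attracting periodic orbit, and $d=3$ gives chaos, for example a suspended Plykin attractor. In each case the policy marginal converges to the unique equilibrium, while the separation or amplitude in the state marginals stays bounded below as $\alpha\downarrow0$.

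**Concluding Remarks.** For fixed irreducible transitions and bounded sojourn times, the rare-revision limit of [LD] is uniform when $\alpha\beta^2\to0$, and this condition cannot be weakened in general. On $\mathcal U_\beta$ the corresponding condition is $\alpha\sqrt\beta\to0$. Our lower-bound potentials are nonseparable, nonquadratic, and depend on $\alpha$, so narrower classes may admit better bounds. We also leave open the sharp exponent for games with a unique equilibrium population but several policy equilibria.

## A PROOFS AND TECHNICAL DETAILS FOR SECTION 2

### A.1 Notation and known facts

A vector on $\mathcal I$ is evaluated at $(s,\pi)$ through $(s,\pi(s))$. Quotients, logarithms and exponentials of vectors are componentwise. Let $\mathsf B$ aggregate state–policy vectors to $\mathcal I$, and let $\mathsf S$ aggregate them to $\mathcal S$. The blocks of $\mathsf Q$ are $\mathsf Q_\pi=(P^\pi)^\top-I$. Define the imbalance operator $\mathsf D$ by
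$$(\mathsf D^\top h)_{sa}=h_s-\sum_{s'}P^a_{ss'}h_{s'}.$$
Then $\mathsf D\rho^\pi=0$ and $\mathsf{DB}=-\mathsf{SQ}$. A trajectory is *complete* if it is defined for all real times.

We use the following results of [LD].

- **(F1)** Equation (1) has a unique solution $x\ge0$, which is Lipschitz in $\mu$ (Proposition 2).
- **(F2)** The vector $\tau^*=\nabla G(\bar x^\nu)$ is the same for all $\nu\in\mathcal E_\Pi^*$ (Theorems 5 and 9).
- **(F3)** Along (2), $\nu(t)$ approaches the compact set $\mathcal E_\Pi^*$, and stays uniformly close to it if it starts close (Theorems 8 and 11, Proposition 12).
- **(F4)** Every complete solution of $\dot\eta=\mathsf QX$ equals $\bar\eta^\nu$ (Corollary 31).
- **(F5)** Every $x\ge0$ with $\mathsf Dx=0$ is a nonnegative combination of the $\rho^\pi$ (Lemma 27).
- **(F6)** For measurable $\tau(t)$ with entries in $[1/K,K]$, the unit-time propagator of $\dot\phi=\mathsf Q_\pi(\phi/\tau(t))$ has all entries at least $c$ (Lemma 20).

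Put $\bar\phi_\pi=(q^\pi\odot\tau^*)/(\rho^\pi\cdot\tau^*)$. On $\mathcal E_\Pi^*$ we have $\bar\eta^\nu_\pi=\nu_\pi\bar\phi_\pi$. Moreover, $G(\bar x^\nu)$ is constant there, by convexity and $\tau^*\cdot\bar x^\nu=1$.

Let $\chi_\pi=\sum_sX_{s\pi}$ and $\Lambda=\sum_\pi\chi_\pi$. Summing (2) over states gives $\dot\nu=\alpha(\gamma-\nu)$ or $\dot\nu=\alpha(\Lambda\gamma-\chi)$, respectively. Eliminating $\gamma$ yields
$$\dot\eta=\mathsf QX+\alpha N+\sigma\otimes\dot\nu,\tag{3}$$
where
$$(N_{s\pi},\sigma_s)=\begin{cases}(\nu_\pi m_s-\eta_{s\pi},\ m_s),&\text{exogenous revision},\\(\chi_\pi A_s/\Lambda-A_{s\pi},\ A_s/\Lambda),&\text{event-driven revision}.\end{cases}$$
The array $N$ sums to zero over either index. The *fiber* of $\nu$ is the set of populations with policy marginal $\nu$. For $\nu\in\mathcal E^*_\Pi$, the solutions of (2) that remain in this fiber are exactly those of
$$\dot\eta=\mathsf QX+\alpha N.\tag{4}$$
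They use $\gamma=\nu$ or $\gamma=\chi/\Lambda$. Applying $\mathsf S$ shows that every rest point of (4) has $\mathsf Dx=0$.

### A.2 Limit trajectories and mixing

**Lemma 5.** *Each omega-limit point of a solution of (2) lies on a complete Lipschitz trajectory with $\nu(t)\in\mathcal E_\Pi^*$ and $\dot\eta=\mathsf QX+O(\alpha)$. If $\mathcal E^*_\Pi=\{\nu^*\}$, this trajectory solves (4).*

*Proof.* The first claim follows from (F3) and the Arzelà–Ascoli theorem applied to time shifts. For the second, put $\eta^\flat=\eta-\sigma\otimes(\nu-\nu^*)$. By (3),
$$\dot\eta^\flat=\mathsf QX+\alpha N-\dot\sigma\otimes(\nu-\nu^*).\tag{5}$$
For a fixed game, $\dot\sigma$ is bounded by (F1). Thus the last term and $\eta^\flat-\eta$ both tend to zero, and we can pass to the limit in the integrated equation. □

**Lemma 6.** *The linear equation in (F6) has a complete probability solution with entries at least $c$. Suppose $\zeta$ sums to zero and $\dot\zeta=\mathsf Q_\pi(\zeta/\tau)+e$. If $\zeta$ starts at zero, or is complete and bounded, then $|\zeta(t)|\lesssim\sup_{t'\le t}|e(t')|$.*

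*Proof.* By (F6), the propagator contracts zero-sum vectors exponentially in $\ell^1$. Sending the initial time to $-\infty$ gives the first claim. Variation of constants gives the second. □

Let $\eta$ be a complete trajectory as in Lemma 5, and let $\phi_\pi$ be the probability solution for its sojourn times. Since $\dot\nu=O(\alpha)$, Lemma 6 gives
$$\eta_\pi=\nu_\pi\phi_\pi+O(\alpha),\qquad \phi_\pi\ge c.\tag{6}$$

### A.3 Entropy estimates

Consider two populations, one marked by $\circ$. Take the inner product of $\mu-\mu^\circ=\tau\odot(x-x^\circ)+x^\circ\odot(\tau-\tau^\circ)$ with $(\tau-\tau^\circ)/\tau$. Cocoercivity of $\nabla G$ gives
$$\frac{|\tau-\tau^\circ|^2}{\beta}+\sum_i\frac{x_i^\circ(\tau_i-\tau^\circ_i)^2}{\tau_i}\le\sum_i\frac{(\mu_i-\mu_i^\circ)(\tau_i-\tau_i^\circ)}{\tau_i}.\tag{7}$$

Now suppose $\eta_\pi=\nu_\pi\phi_\pi$ and $\eta^\circ_\pi=\nu_\pi\phi^\circ_\pi$, for probability vectors $\phi_\pi,\phi^\circ_\pi\ge c$. Define
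$$u=\log(\phi/\tau)-\log(\phi^\circ/\tau^\circ),\qquad L=\eta\cdot u-G(x)+G(x^\circ).$$
The vector $u$ is bounded. Write $\|u\|^2=\sum_\pi\nu_\pi|u_\pi|^2$ and $\mathcal O^2=\sum_\pi\nu_\pi\operatorname{osc}(u_\pi)^2$, where $\operatorname{osc}$ is the maximum minus the minimum.

**Lemma 7.** *The following statements hold.*

*(i) $\|u\|^2+|\tau-\tau^\circ|^2/\beta\lesssim L\le(\eta-\eta^\circ)\cdot u$.*

*(ii) $\|\phi-\phi^\circ\|\lesssim\sqrt{\beta L}$ and $L\lesssim\min\{\mathcal O,\beta\mathcal O^2\}$.*

*(iii) $u_\pi\cdot\mathsf Q_\pi(q^\pi\odot e^{u_\pi})\le-c\operatorname{osc}(u_\pi)^2$.*

*(iv) If $\nu,\phi$ are Lipschitz in time and $\phi^\circ,\tau^\circ,G(x^\circ)$ are constant, then $\dot L=u\cdot\dot\eta$ almost everywhere.*

*Proof.* (i) Convexity and smoothness give
$$G(x^\circ)-G(x)\ge\tau\cdot(x^\circ-x)+\frac{|\tau-\tau^\circ|^2}{2\beta},\qquad \tau\cdot(x^\circ-x)=\eta\cdot(e^{-u}-1).$$
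The lower bound follows because $u+e^{-u}-1\gtrsim u^2$. For the upper bound, use
$$G(x)-G(x^\circ)\ge\tau^\circ\cdot(x-x^\circ)=\eta^\circ\cdot(e^u-1)\ge\eta^\circ\cdot u.$$

(ii) We have $\|\phi-\phi^\circ\|\lesssim\|u\|+|\tau-\tau^\circ|\lesssim\sqrt{\beta L}$. Each $\phi_\pi-\phi^\circ_\pi$ sums to zero, so (i) also gives $L\lesssim\|\phi-\phi^\circ\|\,\mathcal O$. Both bounds on $L$ follow.

(iii) Put $\Delta_{ss'}=u_{s'\pi}-u_{s\pi}$. By invariance of $q^\pi$, the left side equals
$$-\sum_{s,s'}q^\pi_sP^\pi_{ss'}e^{u_{s\pi}}\big(e^{\Delta_{ss'}}-1-\Delta_{ss'}\big).$$
Boundedness of $u$ and irreducibility give the claim.

(iv) Since $\dot u=\dot\phi/\phi-\dot\tau/\tau$, we have $\eta\cdot\dot u=-x\cdot\dot\tau$. Hence $\dot L-u\cdot\dot\eta=-\frac d{dt}(x\cdot\tau)=0$. □

## B PROOFS AND TECHNICAL DETAILS FOR SECTION 3

### B.1 Proof of Theorem 2(i): the upper bound

Take a complete trajectory from Lemma 5, and put $\Xi=\sup_t|\tau(t)-\tau^*|$. Let $\phi$ be as in (6). Since $\mathsf Q_\pi(\bar\phi_\pi/\tau)=O(\Xi)$, Lemma 6 gives $|\phi-\bar\phi|\lesssim\Xi$. Thus $\operatorname{dist}(\eta,\mathcal E^*)\lesssim\alpha+\Xi$, and it suffices to bound $\Xi$.

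Policies of very small mass can be far from their stationary state distributions. We therefore apply the entropy to the auxiliary population $\hat\eta_\pi=\nu_\pi\phi_\pi$. Let $\hat x,\hat\tau$ be its rates and sojourn times. By (6) and (7),
$$|\tau-\hat\tau|\lesssim\alpha\beta,\qquad \sum_i\hat x_i(\tau_i-\hat\tau_i)^2\lesssim\alpha^2\beta.\tag{8}$$
Define $u,L,\mathcal O$ for the pair $(\hat\eta,\bar\eta^{\nu})$. Then $|u|\lesssim\Xi+\alpha\beta$, and
$$\dot\phi_\pi=\frac{\mathsf Q_\pi(q^\pi\odot e^{u_\pi})}{\rho^\pi\cdot\tau^*}+\mathsf Q_\pi\Big(\frac{\phi_\pi}{\tau}-\frac{\phi_\pi}{\hat\tau}\Big).$$
The last term sums to zero over states. By (8), its weighted norm $\|\cdot\|$ is $O(\alpha\sqrt\beta)$. Lemma 7 now gives
$$\begin{aligned}\dot L&=\sum_\pi u_\pi\cdot(\nu_\pi\dot\phi_\pi+\dot\nu_\pi\phi_\pi)\\&\le-c\mathcal O^2+C\alpha\sqrt\beta\,\mathcal O+C\alpha(\Xi+\alpha\beta)\\&\le-cL/\beta+C(\alpha^2\beta+\alpha\Xi).\end{aligned}$$
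Since $L$ is bounded on $\mathbb R$, it follows that $L\lesssim\alpha^2\beta^2+\alpha\beta\Xi$. Lemma 7(i) and (8) yield
$$\Xi^2\lesssim\alpha^2\beta^3+\alpha\beta^2\Xi.$$
Hence $\Xi\lesssim\alpha\beta^2$. The error is also at most the diameter of the simplex. □

### B.2 A planar switching system

Let $M$ be rotation by $60^\circ$. For $k>1$, define $\mathsf y(p,w)\in\mathbb R^2$ as the solution $y$ of
$$p_1=y_1+(k^2-1)\big[(w+y_1)_+-(w-y_1)_+\big],\qquad p_2=ky_2.\tag{9}$$
The right sides increase in $y_1$ and $y_2$, respectively, with slope at least one. Thus $\mathsf y$ is well defined, Lipschitz, and positively homogeneous in $(p,w)$.

**Lemma 8.** *There are $k,T$ and two Lipschitz controls $w^\pm:[0,T]\to(-\infty,0]$, vanishing at both endpoints, with the following property. For each unit vector $p(0)$, one of the controls gives $|p(T)|>9/4$ in*
$$M\dot p=-\mathsf y(p,w).\tag{10}$$

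*Proof.* If $w\le-|p_1|$, then $\mathsf y=\operatorname{diag}(1,1/k)p$. If $w=0$, then $\mathsf y=k^{-1}\operatorname{diag}(1/k,1)p$. Run the first mode for time $T_0$, using a sufficiently negative constant $w$, and the second for time $kT_0$. As $k\to\infty$ and then $T_0\to\infty$, the two solution operators tend to $F_j=I-2M^{-1}e_je_j^\top$, that is,
$$F_1=\begin{pmatrix}0&0\\\sqrt3&1\end{pmatrix},\qquad F_2=\begin{pmatrix}1&-\sqrt3\\0&0\end{pmatrix}.$$
Now
$$|F_2F_1p|^2+|F_1F_2p|^2=3(\sqrt3p_1+p_2)^2+3(p_1-\sqrt3p_2)^2=12|p|^2.$$
One of the two orders therefore multiplies $|p|$ by at least $\sqrt6>9/4$. Fix large $T_0$ and $k$, and approximate the two step controls in $L^1$ by controls of the required form. □

### B.3 Proof of Theorem 2(ii): the lower bound

The classes $\mathcal G_\beta$ increase with $\beta$, so we may assume $\alpha\beta^2\le1$. Put
$$\delta=C_0/\beta,\qquad \lambda=c_1\alpha/\delta^2.$$
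We will take $C_0\ge1$ large and $c_1$ small, and then restrict to large $\beta$. Thus $\alpha\le\delta^2$, and both $\lambda$ and $\delta$ are as small as needed. We construct a solution with error at least $c\lambda$.

*The game.* Label the actions $0,1,2$. Let $\pi_j$ use action $j$ at state $0$ and action $0$ elsewhere. Set $\tau^*_{01}=\tau^*_{02}=3/2$, set all other entries of $\tau^*$ to one, and let $r=\tau^*$.

Let $Z$ have rows $Z_s=\sqrt2(\cos\frac{\pi s}3,\sin\frac{\pi s}3)$, and let $P$ be the common transition matrix. Direct computation gives $\frac16Z^\top(I-P)Z=M$. Put $V=Z^\top\mathsf D$ and $Ux=\frac{13}2(x_{01}-x_{02})$.

For a small constant $c_0$, choose convex $C^2$ functions $g_1,g_2$ with $|g_j'|\le2c_0$ and $g_j''\le1$, as follows. The function $g_1$ is even and equals $t^2/2$ for $|t|\le c_0$. The function $g_2$ vanishes for $t\le0$ and satisfies $|g_2'(t)-t_+|\le\delta^2\lambda$ for $t\le c_0$. Define
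$$g(y,w)=g_1(y_1)+kg_1(y_2)+(k^2-1)\big[g_2(w+y_1)+g_2(w-y_1)\big],$$
$$G(x)=\tau^*\cdot x+\delta g(Vx/\delta,Ux/\delta).$$
Writing $y=Vx/\delta$, $w=Ux/\delta$ and $(p,v)=\nabla g(y,w)$, we have
$$\tau=\tau^*+V^\top p+U^\top v.$$
For small $c_0$ and large $C_0$, these sojourn times lie in $[1/2,2]$ and the game belongs to $\mathcal G_\beta$. The $g_2$ terms contribute to $p_1$ with the sign of $y_1$. Hence $|p|<c_0$ implies $|y|\le|p|$. Also $0\le v\lesssim|y|+w_+$.

*Admissible policy paths.* We use only $\pi_0,\pi_1,\pi_2$, with $\nu_1\le\nu_2\le1/16$. The vector $\sum_j\nu_j\rho^{\pi_j}/(\rho^{\pi_j}\cdot\tau^*)$ has $y=0$ and $w=\bar w:=(\nu_1-\nu_2)/\delta\le0$. Its sojourn times are therefore $\tau^*$, so it equals $\bar x^\nu$ and every policy has payoff one.

Any such Lipschitz path with $-\alpha\nu_j/2\le\dot\nu_j\le\alpha/8$, $j=1,2$, is realized by (2). Indeed, the required probabilities, $\gamma_j=\nu_j+\dot\nu_j/\alpha$ or $\gamma_j=(\chi_j+\dot\nu_j/\alpha)/\Lambda$, lie in $[0,1/2]$.

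Put $n=\nu_1+\nu_2$ and
$$z=Z^\top\sum_\pi(\eta_\pi-\nu_\pi\bar\phi_\pi)=Z^\top m-nZ_0/13.$$
The first expression is linear in $\eta$ and vanishes on $\mathcal E^*$. Thus $\operatorname{dist}(\eta,\mathcal E^*)\gtrsim|z|$. Since $\dot m=-\mathsf Dx$,
$$\dot z=-\delta y-\dot nZ_0/13.\tag{11}$$

*A tracking estimate.* Start at the population $\eta^0$ that is uniform over states and uses only $\pi_0$. Suppose that, up to some time and for a small number $\bar R\ge\delta\lambda$,
$$n\lesssim\delta\lambda,\qquad |p|\le\bar R,\qquad |\dot\nu_1|+|\dot\nu_2|\le\delta\bar R,\qquad |\dot{\bar w}|\le\delta\bar R.\tag{12}$$
We claim that, up to that time,
$$z=Mp+O(\delta\bar R),\qquad y=\mathsf y(p,\bar w)+O((\lambda+\delta)\bar R).\tag{13}$$

Let $\Xi=\sup|\tau-\tau^*|$ on this interval. For $j=1,2$, the vector $\eta_{\pi_j}-\nu_j\bar\phi_{\pi_j}$ solves the equation of Lemma 6 with sojourn times $\tau^*$ and forcing
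$$(\sigma-\bar\phi_{\pi_j})\dot\nu_j+O(n\Xi+\alpha n).$$
The linear equation and the vector $\bar\phi_{\pi_j}$ are the same for both $j$, and $\alpha n\lesssim\delta^2\bar R$. Applying Lemma 6 to the difference and to the sum gives
$$|w-\bar w|\lesssim\lambda\Xi+\delta\bar R,\qquad x_{01}+x_{02}=\tfrac2{13}n+O(\delta\lambda\Xi+\delta\bar R).\tag{14}$$
Since $\Xi\lesssim\bar R+\sup w_+$ and $\bar w\le0$, we obtain $\Xi\lesssim\bar R$. Hence (9) holds up to $O(\delta^2\lambda)$, and the second estimate in (13) follows.

For the first estimate, put $J_s=\sum_ax_{sa}-1/6$. Equation (1) gives
$$m-\tfrac16\mathbf 1=J+\tfrac16(I-P)Zp+be_0+O(|J||p|),\tag{15}$$
where $b=(x_{01}+x_{02})/2+vUx$. We have $|b|\lesssim n$ and, by (14), $b=n/13+O(\delta\bar R)$.

The range of $Z$ and its orthogonal complement are invariant under $P$ and $P^\top$. Since $Z^\top(I-P^\top)J=\delta y$, we have $|Z^\top J|\lesssim\delta\bar R$. Let $m^\perp,J^\perp$ be the components of $m-\frac16\mathbf 1$ and $J$ in the complement. By (15),
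$$\dot m^\perp=(P^\top-I)J^\perp,\qquad J^\perp=m^\perp+O(n+\bar R|J|).$$
Lemma 6 gives $\sup|J|\lesssim\delta+\bar R\sup|J|$, so $|J|\lesssim\delta$. Multiplying (15) by $Z^\top$ completes the proof of (13).

*Creating a disturbance.* Keep $\nu_1=\nu_2$ and set $\dot n=\delta^2\lambda$ until $|p|=\delta\lambda/30$. This happens by time $1/\delta$. Otherwise (12) would hold with $\bar R=\delta\lambda$, and (11) and (13) would give
$$\Big(\frac{\sqrt2}{13}-\frac1{30}\Big)\delta\lambda\le|z(1/\delta)|\le\Big(\frac1{30}+O(\delta)\Big)\delta\lambda,$$
which is impossible for small $\delta$.

*Amplifying it.* Let $C_2-1$ bound the solutions of (10) from unit vectors under either control. Suppose that at time $t_0$ we have $\nu_1=\nu_2$ and $R=|p(t_0)|\in[\delta\lambda/30,\lambda]$, and that $|p|\le C_2R$ at all earlier times. Choose the control in Lemma 8 for $p(t_0)/R$, and impose
$$\bar w(t)=Rw^\pm(\delta(t-t_0)),\qquad t_0\le t\le t_0+T/\delta.$$
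To do so, increase $\nu_1$ when $\bar w$ rises and increase $\nu_2$ when it falls. The speeds are $O(\delta^2R)$, which is at most $\alpha/8$ for small $c_1$. The added mass is $O(\delta R)$. If all previous rounds doubled $|p|$, the total mass is $n\lesssim\delta\lambda$.

Thus (12) holds with $\bar R$ a fixed multiple of $R$, as long as $|p|\le C_2R$. By (11) and (13), in the time variable $\delta(t-t_0)$ the vector $M^{-1}z/R$ solves (10) up to an error $O(\lambda+\delta)$. Gronwall's inequality shows that $|p|<C_2R$ throughout the round and $|p|\ge2R$ at its end. After finitely many rounds, $|p|>\lambda$ and $|z|\ge\lambda/2$.

*Repeating the excursion.* Now set $\dot\nu_j=-\alpha\nu_j/2$ for $j=1,2$. The revision terms in (3) are $O(\alpha n)$ and tend to zero. Taking limits of time shifts and using (F4) gives $\eta(t)\to\eta^0$.

Once $\eta$ is close enough to $\eta^0$, repeat the functions $\dot\nu_j$ used in the first excursion. They remain admissible because the residual masses $\nu_1,\nu_2$ are small and equal. Continuous dependence in (3) gives $|z|\ge\lambda/4$ at the end. Repeating indefinitely yields
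$$\limsup_{t\to\infty}\operatorname{dist}(\eta(t),\mathcal E^*)\gtrsim\lambda\gtrsim\alpha\beta^2.\qquad□$$

## C PROOFS AND TECHNICAL DETAILS FOR SECTION 4

Let $\Pi_0$ be the support of $\nu^*$, and let $\mathcal I_0$ be the set of pairs used by its policies. We restrict state–policy vectors to $\mathcal S\times\Pi_0$. Let $\mathcal T$ be the space of such vectors that sum to zero for each policy.

Given rates $\bar X_\pi=\bar\chi_\pi q^\pi$ with $c\le\bar\chi_\pi\le C$, put $\langle\zeta,\zeta'\rangle=\sum\zeta_{s\pi}\zeta'_{s\pi}/\bar X_{s\pi}$. The quantity $-\langle\zeta,\mathsf Q\zeta\rangle$ is a sum of Dirichlet forms of the functions $\zeta_\pi/\bar X_\pi$. Irreducibility therefore gives
$$\langle\zeta,\mathsf Q\zeta\rangle\le-c|\zeta|^2\qquad(\zeta\in\mathcal T).\tag{16}$$
In particular, $\mathsf Q$ is invertible on $\mathcal T$.

### C.1 Proof of Theorem 3(i): convergence

Write $\bar x,\bar X$ for the equilibrium rates.

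*Step 1: a consequence of uniqueness.* Let $x$ be supported on $\mathcal I_0$, with $\mathsf Dx=0$. For small $t>0$, (F5) gives $\bar x\pm tx=\sum_\pi\chi^\pm_\pi\rho^\pi$ with $\chi^\pm\ge0$. The distribution $\nu_\pi=\frac12(\chi^+_\pi+\chi^-_\pi)\rho^\pi\cdot\tau^*$ has stationary rates $\bar x$. It has the same payoffs as $\nu^*$ and the same average payoff $r\cdot\bar x$, so it is an equilibrium. Hence $\nu=\nu^*$, and $x$ lies in the span of $\{\rho^\pi:\pi\in\Pi_0\}$.

Taking orthogonal complements, for every vector $\upsilon$ there is an $h\in\mathbb R^{\mathcal S}$ with
$$\max_{i\in\mathcal I_0}|(\upsilon-\mathsf D^\top h)_i|\lesssim\max_{\pi\in\Pi_0}|\rho^\pi\cdot\upsilon|.\tag{17}$$
The constant is uniform because there are finitely many possible supports.

*Step 2: the rest point.* The fiber of $\nu^*$ is compact, convex and forward invariant under (4). By Brouwer's theorem it contains a rest point $\eta^\circ$. Since $\mathsf QX^\circ=O(\alpha)$, each $X^\circ_\pi$ is within $O(\alpha)$ of a multiple of $q^\pi$. Since $\mathsf Dx^\circ=0$, Step 1 lets us choose the multiples so that
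$$x^\circ=\sum_{\pi\in\Pi_0}\chi'_\pi\rho^\pi,\qquad X_\pi^\circ=\chi'_\pi q^\pi+O(\alpha).$$
Thus $\chi'_\pi\gtrsim1$ and $\rho^\pi\cdot\tau^\circ=\nu^*_\pi/\chi'_\pi+O(\alpha)$, whereas $\rho^\pi\cdot\tau^*=\nu^*_\pi/\bar\chi_\pi$. Consequently,
$$\frac{|\tau^\circ-\tau^*|^2}\beta\le(\tau^\circ-\tau^*)\cdot(x^\circ-\bar x)\le-c|\chi'-\bar\chi|^2+C\alpha|\chi'-\bar\chi|.$$
It follows that $|X^\circ-\bar X|\lesssim\alpha$ and $|\tau^\circ-\tau^*|\lesssim\alpha\sqrt\beta$. These give the two estimates in the theorem.

*Step 3: expanding the entropy.* By Lemma 5, it remains to show that every complete solution $\eta$ of (4) in the fiber equals $\eta^\circ$. By (6), the entries of $\eta$ and $\eta^\circ$ are bounded below. Apply Lemma 7 to this pair, so that $u=\log(X/X^\circ)$, and put $\xi=\eta-\eta^\circ$.

Let $\mathsf N\xi=\mathsf S\xi\otimes\nu^*-\xi$ under exogenous revision. Under event-driven revision, let $\mathsf N=0$; in that case $N$ is a Lipschitz function of $X$. In both cases $\mathsf N$ maps $\mathcal T$ to itself and $\mathsf{SN}=0$. Subtracting the equation for $\eta^\circ$ and using Step 2 gives
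$$\dot\xi=b+\alpha\mathsf N\xi+O(\alpha|u|),\qquad b=\mathsf Q(\bar X\odot e^u).\tag{18}$$
All three terms lie in $\mathcal T$. Lemma 7 gives $\dot L\le-c\mathcal O^2+C\alpha\mathcal O\le-cL^2+C\alpha^2$. Completeness then implies $|u|^2\lesssim L\lesssim\alpha$.

We have $e^{u_\pi}=q^\pi\cdot e^{u_\pi}+(\mathsf Q^{-1}b)_\pi/\bar X_\pi$ and $|b|\lesssim|u|$. Taking logarithms shows that, up to an additive constant for each policy,
$$u=\mathsf Q^{-1}b/\bar X+O(|u||b|).$$
Define $[\zeta,\zeta']=\langle\zeta,\mathsf Q^{-1}\zeta'\rangle$ on $\mathcal T$. By (16), $[\zeta,\zeta]\le-c|\zeta|^2$. Substituting (18), we obtain for all $\zeta\in\mathcal T$
$$\zeta\cdot u=[\zeta,\dot\xi]-\alpha[\zeta,\mathsf N\xi]+O\big(|\zeta||u|(|\dot\xi|+\alpha)\big).\tag{19}$$

*Step 4: the cancellation.* Let $\mathcal V=\{\bar X\odot\mathsf D^\top h:h\in\mathbb R^{\mathcal S}\}\subset\mathcal T$. Write $\zeta^\perp$ for the component of $\zeta$ orthogonal to $\mathcal V$. Since $\mathsf{DB}=-\mathsf{SQ}$,
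$$[\bar X\odot\mathsf D^\top h,\mathsf N\xi]=h\cdot\mathsf{DBQ}^{-1}\mathsf N\xi=-h\cdot\mathsf{SN}\xi=0.$$
We may therefore replace $[\zeta,\mathsf N\xi]$ by $[\zeta^\perp,\mathsf N\xi]$ in (19).

By Lemma 7 and $\alpha\sqrt\beta\le1$,
$$\xi=\bar X\odot(\tau-\tau^\circ)+O(|u|+\alpha|\tau-\tau^\circ|)=\bar X\odot(\tau-\tau^\circ)+O(\sqrt L).$$
Summing over states gives $|\rho^\pi\cdot(\tau-\tau^\circ)|\lesssim\sqrt L$ for $\pi\in\Pi_0$. Equation (17) and Lemma 7(ii) now yield
$$|\xi^\perp|\lesssim\sqrt L,\qquad |\xi|\lesssim\sqrt{\beta L}.\tag{20}$$

*Step 5: the corrected entropy.* Taking $\zeta=\xi$ in (19) gives
$$L\le\xi\cdot u\lesssim\sqrt{\beta L}\,|\dot\xi|+\alpha\sqrt\beta\,L.$$
Hence $L\lesssim\beta|\dot\xi|^2$ when $\alpha\sqrt\beta$ is small. Put
$$W=L+\alpha[\xi^\perp,\mathsf N\xi].$$
By (20), $L/2\le W\le2L$. Take $\zeta=\dot\xi$ in (19). The terms $\alpha[\dot\xi^\perp,\mathsf N\xi]$ cancel in $\dot W$, leaving
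$$\dot W\le-c|\dot\xi|^2+C|u||\dot\xi|^2+C\alpha\sqrt L\,|\dot\xi|\le-\big(c-C\sqrt\alpha-C\alpha\sqrt\beta\big)|\dot\xi|^2.$$
Thus $\dot W\le-cW/\beta$. Since $W$ is bounded on $\mathbb R$, it vanishes identically, and $\eta=\eta^\circ$. □

### C.2 Stationary response to sojourn times

The next two lemmas are used for both Theorem 3(ii) and Theorem 4. Suppose actions $0,\dots,d$ at state $0$ have linearly independent transition rows. Let $\pi_a$ use action $a$ at state $0$ and action $0$ elsewhere. Write $q^a,\rho^a$ for its invariant distributions, and let $\bar q$ be the average of the $q^a$.

The $q^a$ are linearly independent. Indeed, if $\sum_ac_aq^a=0$, invariance gives $\sum_ac_aq^a_0P^a_{0\cdot}=0$, so every $c_a$ vanishes.

Let $\nu^*$ give mass $\bar\nu=1/(d+1)$ to each $\pi_a$. From now on put $\bar X_{\pi_a}=\bar\nu q^a$, and define $(Ux)_a=x_{0a}/q^a_0$ for $1\le a\le d$.

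**Lemma 9.** *Suppose the potential $G$ is such that $\mathsf Dx=\mathsf Dx'=0$ and $\nabla G(x)=\nabla G(x')$ imply $Ux=Ux'$. Then there are positive rewards for which $\mathcal E_\Pi^*=\{\nu^*\}$.*

*Proof.* Put $\tau^*=\nabla G(\bar x^{\nu^*})$. Let $r=\tau^*$ on $\mathcal I_0$ and $r=\tau^*/2$ elsewhere. At $\nu^*$, the policies $\pi_a$ have payoff one. By irreducibility, all others have smaller payoffs. Thus $\nu^*$ is an equilibrium.

By (F2), any equilibrium $\nu$ is supported on the $\pi_a$ and has $U\bar x^\nu=U\bar x^{\nu^*}$. Since $(U\bar x^\nu)_a=\nu_a/(\rho^a\cdot\tau^*)$, it follows that $\nu=\nu^*$. □

Regard $\tau$ in (4) as a free constant parameter. Since $\mathsf Q$ is invertible on $\mathcal T$, the implicit function theorem gives a smooth rest point $\tilde\eta(\tau,\alpha)$ in the fiber of $\nu^*$ for $(\tau,\alpha)$ near $(\mathbf 1,0)$, with $\tilde\eta(\mathbf 1,0)=\bar X$. Its state–action rates $\tilde x$ satisfy $\mathsf D\tilde x=0$.

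**Lemma 10.** *There is a matrix $Z\in\mathbb R^{\mathcal S\times d}$ of rank $d$, whose row at state $0$ vanishes, with the following property. If $V=Z^\top\mathsf D$ and $Y(p,v,\alpha)=U\tilde x(\mathbf 1+V^\top p+U^\top v,\alpha)$, then*
$$Y_a(p,v,0)=\frac{\bar\nu}{1+v_a},\qquad \partial_p\partial_\alpha Y(0,0,0)=\bar\nu I.$$

*Proof.* The first identity holds for any $Z$, because $\rho^a\cdot(\mathbf 1+V^\top p+U^\top v)=1+v_a$.

For the second, let $T_s$ be the mean number of steps needed to reach $0$ from $s$, with $T_0=0$. It is the same under every $\pi_a$. Let $\tau=\mathbf 1+\mathsf D^\top h$ with $h_0=0$. Kac's return-time formula gives
$$\tau_{s,\pi_a(s)}=\big((I-P^{\pi_a})(T+h)\big)_s+\mathbf 1_{\{s=0\}}/q^a_0.$$
Multiply by $X_{s\pi_a}$ at the rest point, sum over $s$, and use $\mathsf QX=-\alpha N$. This yields
$$(U\tilde x)_a=\bar\nu-\alpha(T+h)\cdot N_{\pi_a}.$$

At $\alpha=0$ we have $X=\bar X$. For $s\ne0$, the entry $N_{s\pi_a}$ is then $\bar\nu(\bar q_s-q^a_s)$ under event-driven revision. Under exogenous revision it has the additional factor $\tau_{s0}$. The part of $\partial_\alpha(U\tilde x)_a$ linear in $h$ is therefore $\bar\nu(q^a-\bar q)\cdot\ell(h)$, where
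$$\ell(h)=h\qquad\text{or}\qquad \ell(h)=h+T\odot(I-P^{\pi_0})h,$$
respectively. Both maps are invertible on $\{h:h_0=0\}$, the second by strict diagonal dominance.

The functionals $q^a-\bar q$, $1\le a\le d$, are independent and annihilate constants. They remain independent on this subspace. We can thus choose $Z$ so that $(q^a-\bar q)\cdot\ell(Zp)=p_a$. □

### C.3 Proof of Theorem 3(ii): the error

The upper bound follows from part (i). For the lower bound, take $d=1$ above. By Lemma 10, there is a small fixed $p_0$ with $b=\partial_\alpha Y(p_0,0,0)\ne0$. Put $\tau^\circ=\mathbf 1+V^\top p_0$ and $x^\circ=\tilde x(\tau^\circ,\alpha)$. With $g(t)=c_0\sqrt{1+t^2}$, define
$$G(x)=\tau^\circ\cdot x+\beta^{-1}g\big(\beta Vx+\sqrt\beta\,U(x-x^\circ)\big).$$
For small $c_0$, its gradient has entries in $[1/2,2]$ and $\nabla^2G\preceq\beta I$. Since $g$ is strictly convex, Lemma 9 gives a game in $\mathcal U_\beta$. Since $\nabla G(x^\circ)=\tau^\circ$, the population $\eta^\circ=\tilde\eta(\tau^\circ,\alpha)$ is a constant solution of (2).

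Let $t=\sqrt\beta\,U(\bar x^{\nu^*}-x^\circ)$ and $p=g'(t)$. Then
$$\tau^*=\tau^\circ+p(V+U/\sqrt\beta)^\top,\qquad U\bar x^{\nu^*}=\frac{\bar\nu}{1+p/\sqrt\beta}.$$
Using $Ux^\circ=\bar\nu+b\alpha+O(\alpha^2)$, we find
$$t+\frac{\bar\nu p}{1+p/\sqrt\beta}=-\sqrt\beta\,\big(b\alpha+O(\alpha^2)\big).$$
Since $|p|\le|t|$, we get $|t|\gtrsim\alpha\sqrt\beta$, and hence $|p|\gtrsim\min\{1,\alpha\sqrt\beta\}$.

The restrictions of $V$ and $U$ to $\mathcal I_0$ are independent: the first is nonzero, while $V\rho^1=0$ and $U\rho^1=1$. Both populations are supported on $\mathcal I_0$, where their rates are bounded below. Equation (7) therefore gives
$$|\eta^\circ-\bar\eta^{\nu^*}|\gtrsim\max_{i\in\mathcal I_0}|\tau_i^\circ-\tau^*_i|\gtrsim|p|.\qquad□$$

## D PROOFS AND TECHNICAL DETAILS FOR SECTION 5

### D.1 Two results on invariant sets

We use the attracting case of Fenichel's theorem (Fenichel, 1979; Jones, 1995). Consider a smooth system
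$$\dot p=\alpha F_1(p,\xi,\alpha),\qquad \dot\xi=F_2(p,\xi,\alpha).$$
Suppose that, at $\alpha=0$, $F_2$ vanishes on a smooth graph over a neighborhood of a closed ball, and that the eigenvalues of $\partial_\xi F_2$ have negative real parts there. For small $\alpha>0$, there is a locally invariant $C^2$ graph over the ball, which tends to the original graph in $C^1$ as $\alpha\to0$. Nearby solutions approach it exponentially while $p$ remains in the ball.

We also use robustness of a compact asymptotically stable set of a locally Lipschitz ODE. Under a uniformly small additive perturbation, solutions that start near the set stay near it. If the perturbation tends to zero, they converge to the set. This follows from the existence of a smooth Lyapunov function (Wilson, 1969).

### D.2 Proof of Theorem 4: realization of vector fields

Use the notation of Appendix C.2. We choose a small $\theta>0$, then a small $\lambda>0$, and finally $\alpha_*$. By decreasing $\epsilon$, we may assume that every field within $\epsilon$ of $f$ points inward.

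Define $Ep=\bar X\odot V^\top p\in\mathcal T$ and $M=Z^\top\mathsf SE$. For $p\ne0$, the number $p\cdot Mp$ is a sum of Dirichlet forms of the nonconstant function $Zp$, so it is positive. Thus $M$ is invertible and $E$ is injective. Since $\langle Ep,\zeta\rangle=p\cdot V\mathsf B\zeta$, the matrix $V\mathsf BE$ is invertible, and
$$\mathcal T_0=\mathcal T\cap\ker V\mathsf B$$
is the orthogonal complement of the range of $E$ in $\mathcal T$. Also, $\partial_\tau\tilde\eta(\mathbf 1,0)V^\top=E$.

*Step 1: the potential.* Extend $f$ smoothly with support in $\{|y|\le3\}$. Let $\psi(w)$ be a smooth cutoff that equals one for $|w|\le1$ and zero for $|w|\ge2$. Let $g_0$ be a smooth radial function on $\mathbb R^{2d}$, with bounded gradient and bounded positive definite Hessian, that equals $\frac12(|y|^2+|w|^2)$ on the ball of radius five. For small $\theta$,
$$g(y,w)=g_0(y,w)-\frac\theta{\bar\nu}\,\psi(w)\,w\cdot Mf(y)$$
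is strictly convex. Put $\delta=\theta^6\alpha^2$ and $x^\circ=\tilde x(\mathbf 1,\alpha)$, and define
$$G(x)=\mathbf 1\cdot x+\lambda^2\delta\,g\!\left(\frac{(V+\alpha U)(x-x^\circ)}{\lambda\delta},\ \frac{U(x-x^\circ)}{\lambda\theta^2\alpha}\right).\tag{21}$$
If $(p,v)$ is the gradient of $g$ at the displayed arguments, then
$$\tau=\mathbf 1+\lambda V^\top p+\lambda\alpha U^\top(p+\theta^4v).\tag{22}$$
For small $\lambda$, these sojourn times lie in $[1/2,2]$. Also $\nabla^2G\preceq C_*\alpha^{-2}I$. Lemma 9 supplies rewards that place the game in $\mathcal U_{C_*/\alpha^2}$. By (F3), solutions starting in the fiber of $\nu^*$ remain there. They solve (4) and are therefore unique.

*Step 2: coordinates on the fiber.* For $|p|\le2$ and $|w|\le1$, the relation $(p,v)=\nabla g(y,w)$ determines smooth functions
$$y=y(p,w)=p+O(\theta),\qquad v=w-\theta Mf(y)/\bar\nu,$$
where the error is in $C^1$. Given $p$ and $\xi\in\mathcal T_0$, we seek $w,k\in\mathbb R^d$ such that
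$$\eta=\tilde\eta(\tau,\alpha)+\lambda\delta\zeta,\qquad \zeta=\xi+Ek,\tag{23}$$
has the sojourn times (22). By (F1), it suffices that $x=\mathsf B(\eta/\tau)$ make the arguments of $g$ in (21) equal to $(y,w)$.

By Lemma 10, the difference $Y(\lambda p,\lambda\alpha(p+\theta^4v),\alpha)-Y(0,0,\alpha)$ vanishes when $\lambda=0$ or $\alpha=0$. Its quotient by $\lambda\alpha$ is therefore smooth. At $\lambda=\alpha=0$, this quotient equals $\bar\nu p-\bar\nu(p+\theta^4v)=-\bar\nu\theta^4v$. Since $V\tilde x=0$, the required conditions become
$$w+\bar\nu\theta^2v=\theta^4\alpha\,U\mathsf B(\zeta/\tau)+e(p,w,\lambda,\alpha),\tag{24}$$
$$V\mathsf B(\zeta/\tau)=y-\theta^{-4}w,\tag{25}$$
where $e$ is smooth and vanishes at $\lambda=\alpha=0$.

At $\lambda=\alpha=0$, equation (24) reads $(1+\bar\nu\theta^2)w=\theta^3Mf(y)$. Its unique solution satisfies
$$w_0(p)=\theta^3\big(Mf(p)+O(\theta)\big)\quad\text{in }C^1.\tag{26}$$
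Equation (25) then determines $k$, independently of $\xi$. The Jacobian of the two equations in $(w,k)$ is block triangular, with invertible diagonal blocks $I+O(\theta^2)$ and $V\mathsf BE$. On any fixed bounded set of $\xi$, the implicit function theorem gives solutions $w,k$ that are smooth in $(p,\xi,\lambda,\alpha)$ near $\lambda=\alpha=0$.

*Step 3: slow and fast variables.* At $\alpha=0$, equation (24) does not involve $\xi$ or $k$. Hence $\alpha^{-1}\partial_\xi w$ extends smoothly to $\alpha=0$, and it is $O(\theta^4)$ at $\lambda=\alpha=0$. Differentiating (23) gives
$$\frac{\partial_\xi\eta}{\lambda\delta}=I+E\,\partial_\xi k+\theta^{-2}\,\partial_\tau\tilde\eta\,U^\top\partial_wv\,\frac{\partial_\xi w}{\alpha}.$$
Thus $\partial_p\eta/\lambda$ and $\partial_\xi\eta/(\lambda\delta)$ are smooth. At $\lambda=\alpha=0$, they equal $E$ and $I+O(\theta^2)$ and do not depend on $\xi$. For small $\theta$, together they form an isomorphism from $\mathbb R^d\times\mathcal T_0$ to $\mathcal T$.

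With $\tau$ held fixed, the right side of (4) vanishes at $\tilde\eta$. At the point (23), it is therefore $\lambda\delta$ times a smooth function whose value at $\lambda=\alpha=0$ is $\mathsf Q\zeta$. In our coordinates, (4) becomes
$$\dot p=\delta\,\Phi_1(p,\xi,\lambda,\alpha),\qquad \dot\xi=\Phi_2(p,\xi,\lambda,\alpha),\tag{27}$$
with $\Phi_1,\Phi_2$ smooth. At $\lambda=\alpha=0$,
$$E\Phi_1+(I+O(\theta^2))\Phi_2=\mathsf Q(\xi+Ek).$$
Here $\Phi_2$ is affine in $\xi$. Its linear part is within $O(\theta^2)$ of the orthogonal compression of $\mathsf Q$ to $\mathcal T_0$. By (16), its eigenvalues have negative real parts. Hence $\Phi_2$ vanishes on a smooth graph over $p$. We choose the bounded set in Step 2 to contain a neighborhood of this graph.

On the graph, $E\Phi_1=\mathsf Q\zeta$. Apply $Z^\top\mathsf S$ and use (25):
$$M\Phi_1=-V\mathsf B\zeta=\theta^{-4}w_0-y.$$
By (26), $\theta\Phi_1=f+O(\theta)$ in $C^1$.

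*Step 4: the invariant manifold.* Fix $\theta$ so that the last error is below $\epsilon/3$. For small fixed $\lambda>0$ and $\alpha=0$, the graph and its spectral condition persist by the implicit function theorem. The field $\theta\Phi_1$ on it changes by less than $\epsilon/3$ in $C^1$.

Apply Fenichel's theorem to (27) over the ball of radius $3/2$. For every small $\alpha>0$, we obtain a locally invariant graph on which
$$\dot p=\theta^5\alpha^2\tilde f(p),\qquad \|\tilde f-f\|_{C^1}\le\epsilon.$$
Let $\Theta(p)$ be the population (23) on this graph. It is positive on $\mathcal S\times\Pi_0$ because it is close to $\bar X$. Since $\tilde f$ points inward, (i) follows with $c'_*=\theta^5$.

By Step 3, the derivative of $\lambda^{-1}Z^\top m(\Theta(p))$ is uniformly close to the invertible matrix $M$ when $\lambda$ and $\alpha$ are small. Integrating along segments proves (ii), with $c_*$ a constant multiple of $\lambda$. It also shows that $\Theta$ is an embedding and that (23) is a diffeomorphism near the graph.

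*Step 5: attraction.* Let $\Omega$ be as in (iii). Near the graph, the distance to it decays exponentially. The coordinate $p$ therefore follows the reduced equation with a small perturbation that tends to zero. Robustness shows that $\Theta(\Omega)$ is asymptotically stable within the fiber.

Finally, take any solution of (2) that starts near $\Theta(\Omega)$ in the full simplex. By (F3), $|\nu-\nu^*|$ stays small and tends to zero. The restriction of $\eta^\flat$ to $\Pi_0$ has policy masses $\nu^*$ and differs from $\eta$ by $O(|\nu-\nu^*|)$. By (5), while it is near $\Theta(\Omega)$ it solves (4) with a perturbation bounded by a game-dependent constant times $|\nu-\nu^*|$. This bound holds for every selection $\gamma$. A second application of robustness proves (iii). □
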